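# The cost of sparsity in fast distributed averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network that computes an average by a symmetric linear iteration can save communication by using only some of its edges. We determine how much speed this can cost when the weights, which may have either sign, are optimized both before and after edges are removed. For nonnegative edge weights, a number of edges linear in the number of nodes $n$ is known to retain nearly all of the optimal spectral gap. We show that for unrestricted weights even a nearly quadratic number of edges can fail to retain a constant fraction of it. For each fixed $\beta\in(1,2)$ and all large $n$, there is a network in which every subgraph with at most $n^\beta$ edges loses a factor of order $\log n$.

We also prove the converse: every network has a subgraph with at most $n^\beta$ edges that loses only a factor $O(\log n)$, and it can be obtained from a semidefinite program. The worst-case loss is therefore $\Theta(\log n)$ for every such $\beta$, with constants depending on $\beta$.

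*Keywords:* Distributed consensus; Sparse graph design; Signed Laplacian; Spectral sparsification; Semidefinite programming

## 1. Introduction

Let $G$ be a connected graph on the nodes $1,\ldots,n$. The nodes compute the average of their initial values by running
$$x(t+1)=Wx(t),$$
where $W\mathbf 1=\mathbf 1$, $\mathbf 1^TW=\mathbf 1^T$, and $W_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent. The best per-step convergence factor, and the corresponding *gap*, are
$$r^*(G)=\min_W\|W-\mathbf 1\mathbf 1^T/n\|_2,\qquad \gamma(G)=1-r^*(G).$$
Replacing $W$ by $(W+W^T)/2$ does not increase the norm, so $r^*(G)$ is also the best asymptotic convergence factor of a symmetric iteration. When the gap is small, the convergence time $1/\log(1/r^*)$ is about $1/\gamma$. A disconnected graph has gap zero.

Xiao and Boyd [18] showed that $r^*(G)$ can be computed by semidefinite programming. They observed that optimal weights are frequently negative, which separates this problem from that of the fastest mixing Markov chain [4]. They also posed the problem of *sparse graph design*: meet a given convergence factor with as few edges as possible. In their experiment, an $\ell_1$ heuristic discarded more than half of the edges at almost no cost in speed. Related convex methods are now common in topology design (see, e.g., [7]).

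For nonnegative edge weights, spectral sparsification explains why sparse designs exist. The theorem of Batson, Spielman and Srivastava [3], improving on [13], implies that $O(n/\varepsilon^2)$ edges preserve the gap within a factor $1+\varepsilon$. Lower bounds in that setting concern the coefficient of $n$ [6,14], and linear size has also been reached for Eulerian digraphs [11].

These results do not cover the weights produced by the semidefinite program in [18]. Conditions for a Laplacian with negative weights to be positive semidefinite are studied in [19], and limits on the benefit of negative weights on a path in [10]. General positive semidefinite forms are known to be incompressible [2]. That does not settle sparse graph design, because the designer need not approximate any given matrix: the remaining edges can be reweighted freely, and only the gap matters. We know of no earlier superlinear lower bound on the number of edges needed to retain a constant fraction of the gap.

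### 1.1. Sparse graph design problem

For an edge budget $m\ge n-1$, define the *cost of sparsity*
$$\sigma(n,m)=\max_G\ \min_H\ \frac{\gamma(G)}{\gamma(H)}.$$
Here $G$ ranges over connected graphs with $n$ nodes, and $H$ over connected spanning subgraphs of $G$ with at most $m$ edges.

Spectral sparsification suggests that $\sigma$ should be bounded once $m$ is a large multiple of $n$. The theory of spanners [1] suggests that it should at least be bounded for $m=n^\beta$, $\beta>1$. We show that
$$\sigma(n,n^\beta)=\Theta(\log n)\qquad\text{for every fixed }\beta\in(1,2).$$

### 1.2. Outline

Section 2 states the main theorem and rewrites the problem in terms of Laplacians. Section 3 constructs networks that cannot be sparsified. Section 4 gives a design method whose loss matches this construction. Section 5 treats vertex-transitive networks, random link activation, and guarantees relative to the best design for a given network.

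## 2. The cost of sparsity

**Theorem 1.** *Fix $\beta\in(1,2)$. There are constants $c,C>0$, depending only on $\beta$, such that the following hold for all sufficiently large $n$.*

*(a) There is a connected graph $G$ with $n$ nodes in which every spanning subgraph $H$ with at most $n^\beta$ edges satisfies*
$$\gamma(H)\le \frac{C}{\log n}\,\gamma(G).$$

*(b) Every connected graph $G$ with $n$ nodes has a spanning subgraph $H$ with at most $n^\beta$ edges that satisfies*
$$\gamma(H)\ge \frac{c}{\log n}\,\gamma(G).$$

A few comments precede the proof.

- In the worst case, a budget of $n^{1.99}$ edges is only a constant factor better than a budget of $n^{1.01}$ edges.
- The gaps in (a) tend to zero, so the convergence times also differ by a factor of order at least $\log n$.
- The theorem covers arbitrary weights under the per-step criterion and symmetric weights under the asymptotic criterion. It makes no claim about the spectral radius of nonsymmetric matrices.
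- The result is asymptotic. The constants in (a) are poor, and the construction needs very large graphs.

For real edge weights $w$, let
$$L=\sum_{\{i,j\}}w_{ij}(e_i-e_j)(e_i-e_j)^T,$$
where the sum is over edges. Call $L$ *admissible* if $0\preceq L\preceq I$. Let $\lambda_2(L)$ be its least eigenvalue on $\mathbf 1^\perp$, and let $\lambda(G)$ be the maximum of $\lambda_2(L)$ over admissible $L$. The substitutions $W=I-2L/(1+\lambda)$ and $L=(I-W)/(1+r^*)$ give $r^*=(1-\lambda)/(1+\lambda)$. Thus
$$\gamma=\frac{2\lambda}{1+\lambda}\in[\lambda,2\lambda], \tag{1}$$
and it suffices to prove Theorem 1 for $\lambda$.

For maps $f,g$ from the nodes to a real Hilbert space, write
$$L(f,g)=\sum_{i,j}L_{ij}\langle f_i,g_j\rangle,\qquad L(f)=L(f,f)=\sum_{\{i,j\}}w_{ij}|f_i-f_j|^2 .$$
If $L$ is admissible, this form obeys the Cauchy–Schwarz inequality, is unchanged when a constant is added to $f$, and satisfies $L(f)\le\sum_i|f_i|^2$. Also $\sum_jL_{ij}^2\le1$ for each $i$. Consequently, if $w$ has $m$ nonzero entries, then
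$$\|w\|_1\le\sqrt{mn}. \tag{2}$$

## 3. Networks that cannot be sparsified

By (2), it is enough to construct a network on which all fast weights have a very large $\ell_1$ norm.

We start with a torus and add hubs at $A$ length scales. In a suitable embedding, the neighbors of each hub lie very close to a sphere. Weights of moderate $\ell_1$ norm cannot detect the deviation from the sphere, and they gain only a bounded amount of energy per scale, for a total of order $A$. Large weights of both signs can detect it. They gain an amount of order $a$ at scale $a$, for a total of order $A^2$.

In this section $k\ge1$ is a fixed integer. The letters $c,C$ denote positive constants independent of the parameters $q$ and $A$. We write $[q]=\{0,\ldots,q-1\}$.

### 3.1. A bipartite building block

The following construction is a discrete version of a classical principle: averaging over a suitably nondegenerate family of hypersurfaces gains derivatives [15].

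**Lemma 2.** *There is a dimension $d=d(k)$ with the following property. For each integer $q\ge2$ there are a bipartite graph with sides $S,T$ and edge set $\mathcal F$, points $u_s,v_t\in\mathbf R^d$, numbers $\kappa_s$, and a matrix $B\in\mathbf R^{S\times T}$ vanishing outside $\mathcal F$, such that:*

*(i) $q^{2k+2}\le|S|\le|T|\le Cq^{2k+2}$. All nodes of $S$ have the same degree $\Delta$, and nodes of $T$ have degree at most $\Delta$.*

*(ii) $|u_s|,|v_t|,|\kappa_s|\le C$, and $\big||u_s-v_t|^2-\kappa_s\big|\le Cq^{-k}$ for $(s,t)\in\mathcal F$.*

*(iii) $\|B\|_2\le C$, and the column sums $b_t=\sum_sB_{st}$ satisfy $|b_t|\le C$.*

*(iv) For each $s$, $\sum_tB_{st}=0$ and $\sum_tB_{st}v_t=0$. Moreover, $\sum_tb_tv_tv_t^T=\vartheta|S|I$ with $\vartheta\ge c$.*

**Proof.** *A filter.* Let $h_1:\mathbf Z\to\mathbf R$ equal $-1$ on $[q]$, $+1$ on $q+[q]$, and zero elsewhere. Let $h$ be its $k$-fold convolution, which is supported in $[2kq]$. For differentiable $F$,
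$$\sum_lh_1(l)F(l)=\sum_{l\in[q]}\int_0^qF'(l+y)\,dy .$$
Applying this $k$ times shows that, for $\psi\in C^k$ and any real $y$,
$$\sum_lh(l)\,\psi\!\left(y+l/q^2\right)\ \text{ is an average of values of }\psi^{(k)}. \tag{3}$$

*The graph and the matrix.* Take
$$s=(s_0,s')\in[q^2]\times[q]^{2k},\qquad t=(t_0,t',\pm)\in[(4k+1)q^2]\times[q]^{2k}\times\{+,-\}.$$
Put $l(s,t)=t_0-s_0-\langle s',t'\rangle$, and join $s$ to $t$ when $l(s,t)\in[2kq]$. For each $s$ and $t'$, every value in $[2kq]$ is attained by an allowed $t_0$. This gives (i).

Let $\varphi(y)=(y(1-y))^{k+1}$ on $[0,1]$, extended by zero, so that $\varphi\in C^k$. Define
$$B_{st}=\tfrac12q^{-2k}\,\varphi(s_0/q^2)\,h(l(s,t)).$$
Summing first over $s_0$ and using (3) gives $|b_t|\le C$.

*The norm.* It suffices to bound the operator with kernel $q^{-2k}h(l(s,t))$ on $\ell^2(\mathbf Z\times[q]^{2k})$. Take the Fourier transform in the first coordinate. At frequency $0<|\omega|\le\pi$, the operator becomes
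$$\hat h_1(\omega)^k\,M_\omega^{\otimes2k},\qquad M_\omega=q^{-1}\big(e^{\mathrm i\omega xy}\big)_{x,y\in[q]}.$$
Set $\zeta=q|\omega|/(2\pi)$. Then
$$|\hat h_1(\omega)|=\frac{|1-e^{\mathrm iq\omega}|^2}{|1-e^{\mathrm i\omega}|}\le\min\{2\pi\zeta q,\ q/\zeta\}.$$
The large sieve inequality [8] states that, for points $\theta_x$ that are $\delta$-separated modulo one,
$$\sum_x\Big|\sum_{y\in[q]}z_ye^{2\pi\mathrm i\theta_xy}\Big|^2\le(q+\delta^{-1})\sum_y|z_y|^2 .$$
Apply it with $\delta=\zeta/q$ to groups of at most $\lfloor1/\delta\rfloor$ consecutive rows of $M_\omega$. At most $2\zeta+1$ groups are needed, so
$$\|M_\omega\|_2^2\le(2\zeta+1)(1+1/\zeta)/q.$$
Hence $|\hat h_1(\omega)|\,\|M_\omega\|_2^2\le12\pi$, which proves (iii).

*The points.* Put $\bar t_0=t_0/q^2$ and $\bar t'=t'/q$. Let $\mathbf m(t)\in\mathbf R^{d-1}$ list the monomials in $(\bar t_0,\bar t')$ of total degree at most $k$, except $\bar t_0^{\,k}$. This defines $d$. Expanding the power gives
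$$\big(l(s,t)/q^2\big)^k=\bar t_0^{\,k}+\langle\mathbf c(s),\mathbf m(t)\rangle,$$
where $\mathbf c(s)$ and $\mathbf m(t)$ are bounded. Choose a constant $C_0\ge\max_t|\mathbf m(t)|^2$ and set
$$v_t=\Big(\mathbf m(t),\ \pm\sqrt{C_0+\bar t_0^{\,k}-|\mathbf m(t)|^2}\Big),\qquad u_s=(-\mathbf c(s)/2,\,0),\qquad\kappa_s=C_0+|u_s|^2.$$
Then $|u_s-v_t|^2-\kappa_s=(l(s,t)/q^2)^k$, which is at most $(2k/q)^k$ on $\mathcal F$. This proves (ii).

By (3), each row of $B$ annihilates every polynomial whose degree in $t_0$ is less than $k$. It also annihilates the last coordinate of $v_t$, since the two signs cancel. This gives the first two identities in (iv). Since $|v_t|^2=C_0+\bar t_0^{\,k}$, (3) also gives
$$\sum_tB_{st}|v_t|^2=k!\,\varphi(s_0/q^2),$$
and therefore $\sum_tb_t|v_t|^2\ge c|S|$.

Finally, take one disjoint copy of the construction for each signed permutation matrix of order $d$, and apply that matrix to the points of the copy. All the preceding properties persist. The matrix $\sum_tb_tv_tv_t^T$ now commutes with all signed permutations, so it is a multiple of $I$. Its trace is at least $c|S|$, which completes (iv). □

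### 3.2. The network

Fix an integer $A\ge1$ and put $N=4^A$. The points of the torus $\mathbf Z_N^d$ are called *sites*. Two sites are adjacent if they differ by a standard unit vector.

For each $y\in\mathbf Z_N^d$ and each *scale* $a\in\{1,\ldots,A\}$, create a *cell* $(y,a)$ consisting of

- $\mu_a=4^{A-a}$ nodes of each type $s\in S$, called *hubs*;
- $\nu_a=2^{2A-a}$ nodes of each type $t\in T$, called *ports*.

Different cells have disjoint sets of nodes. Note that $\mu_a/\nu_a=2^{-a}$. Within a cell, join a hub and a port when their types form an edge of $\mathcal F$.

Assign each port of type $t$ in cell $(y,a)$ to the site $y+\lfloor2^av_t\rfloor$, rounding coordinatewise. Every site receives the same number of ports,
$$M=|T|\sum_a\nu_a\asymp|S|4^A.$$
Join two ports when their sites are equal or adjacent.

To adjust the number of nodes, we allow a bounded number of pendant *leaves* at each port. Constants may depend on this bound. The resulting graph $G$ has
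$$n\asymp N^dM\asymp4^{(d+1)A}q^{2k+2} \tag{4}$$
nodes.

### 3.3. Weights with small $\ell_1$ norm

**Lemma 3.** *Every admissible Laplacian on $G$ satisfies*
$$\lambda_2(L)\le\frac C{N^2}\Big(A+4^Aq^{-k}\,\frac{\|w\|_1}{n}\Big).$$

**Proof.** Define $F:\mathbf R^d\to\mathbf R^{2d}$ by
$$F(y)=\frac N{2\pi}\Big(\cos\frac{2\pi y_l}N,\ \sin\frac{2\pi y_l}N\Big)_{l=1}^d .$$
Its derivative $J_y$ is an isometry with range orthogonal to $F(y)$, and
$$|F(y+v)-F(y)-J_yv|\le\pi|v|^2/N.$$
In cell $(y,a)$, put $f_i=F(y)+2^aJ_yu_s$ for a hub of type $s$, and $f_i=F(y)+2^aJ_yv_t$ for a port of type $t$. Give each leaf the value of its neighbor.

The values at hubs and ports sum to zero, and each has norm at least $N/(2\pi)$. Hence
$$L(f)\ge c\,nN^2\lambda_2(L). \tag{5}$$
We bound $L(f)$ by considering each kind of edge. Leaf edges contribute nothing.

Since $4^a\le N$, each port at site $z$ is mapped within distance $C$ of $F(z)$. Let $z'$ be equal or adjacent to $z$, and write $g=f-F(z)$. The sum
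$$\sum_{i\text{ at }z}\ \sum_{j\text{ at }z'}L_{ij}\big(|g_i|^2+|g_j|^2-2\langle g_i,g_j\rangle\big)$$
has absolute value at most $CM$, because $\|L\|_2\le1$ and $g$ is bounded on these ports. Summing over $z,z'$ shows that the edges between ports contribute at most $Cn$.

For an edge from a hub $i$ of type $s$ and scale $a$, Lemma 2(ii) gives
$$|f_i-f_j|^2=4^a\big(\kappa_s+O(q^{-k})\big).$$
The weights at this hub sum to $L_{ii}\in[0,1]$. The hub edges therefore contribute at most
$$CN^d|S|\sum_a\mu_a4^a+C4^Aq^{-k}\|w\|_1\le CAn+C4^Aq^{-k}\|w\|_1 .$$
Comparison with (5) proves the lemma. □

### 3.4. Fast weights

**Lemma 4.** *The network satisfies $\lambda(G)\ge cA^2/N^2$.*

**Proof.** Let $P_{st}=1/\Delta$ on $\mathcal F$ and zero elsewhere. Its row sums are one and its column sums are at most one, so $\|P\|_2\le1$. Put $\alpha_a=\eta a$, where $\eta\in(0,1)$ is a small constant to be chosen last. Until then, all constants are independent of $\eta$.

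Give weight $1/M$ to edges between ports and weight one to leaf edges. At scale $a$, give a hub–port edge with types $(s,t)$ the weight
$$(P_{st}+\alpha_aB_{st})/\nu_a.$$
We show that the resulting Laplacian satisfies $\|L\|_2\le C$ and $\lambda_2(L)\ge cA^2/N^2$. Rescaling then proves the lemma.

Let $x\in\mathbf R^n$. Write $X(z)$ for the mean of $x$ over the ports at site $z$. Within a given cell, write $\bar x_t$ for the mean over ports of type $t$. Define residuals by
$$\tilde x_i=\begin{cases}x_i-X(z),& i\text{ a port at site }z,\\ x_i-(P\bar x)_s,& i\text{ a hub of type }s,\\ x_i-x_j,& i\text{ a leaf attached to }j.\end{cases}$$

*Step 1: the norm.* Without the terms involving $B$, the weights are nonnegative and the weighted degrees are bounded. Since $B$ has zero row sums, its contribution to $L(x)$ in one cell is
$$\alpha_a\Big(2^{-a}\sum_{\text{ports}}b_tx_i^2-2\sum_{\text{hubs}}x_i(B\bar x)_s\Big),$$
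where $s$ or $t$ is the type of node $i$. By Lemma 2(iii),
$$\sum_{\text{hubs}}(B\bar x)_s^2\le C2^{-a}\sum_{\text{ports}}x_i^2.$$
Thus the contribution has absolute value at most $C\alpha_a2^{-a/2}\sum_{i\in\text{cell}}x_i^2$. The cells are disjoint and $a2^{-a/2}$ is bounded, so $\|L\|_2\le C$.

*Step 2: one cell.* Fix a cell $(y,a)$, write $\alpha=\alpha_a$, and put $\xi=x-X(y)$. For a hub $i$ of type $s$, Jensen's inequality shows that the terms involving $P$ contribute at least $\tilde x_i^2$. The terms involving $B$ contribute
$$\alpha\sum_tB_{st}\,\overline{\xi^2}_t-2\alpha\big(\tilde x_i+(P\bar\xi)_s\big)(B\bar\xi)_s .$$

In this step and the next, inner products on $S$ and $T$ are divided by $|S|$. For functions on the ports of the cell we also average over ports of the same type. We write $\|\cdot\|$ for the resulting norms, and $b\xi$ for the product with $b_t$.

Use $2\alpha|\tilde x_i(B\bar\xi)_s|\le\tilde x_i^2/2+2\alpha^2(B\bar\xi)_s^2$ and sum over the hubs. The hub edges of the cell contribute at least
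$$\tfrac12\sum_{\text{hubs}}\tilde x_i^2+\mu_a|S|\,\Psi,\qquad \Psi=\alpha\langle b\xi,\xi\rangle-2\alpha\|\xi\|\,\|B\bar\xi\|-2\alpha^2\|B\bar\xi\|^2, \tag{6}$$
where $\xi$ is now restricted to the ports.

On these ports $\xi=D+E$, where
$$D_t=X(y+\lfloor2^av_t\rfloor)-X(y)$$
and $E$ is the restriction of $\tilde x$. For any $\varepsilon\in(0,1)$,
$$\langle b\xi,\xi\rangle\ge\langle bD,D\rangle-\varepsilon\|D\|^2-C_\varepsilon\|E\|^2,$$
$$2\|\xi\|\,\|B\bar\xi\|\le2\varepsilon\|D\|^2+2\varepsilon\|E\|^2+\varepsilon^{-1}\|B\bar\xi\|^2,$$
and $\|B\bar\xi\|^2\le2\|BD\|^2+C\|E\|^2$. It follows that
$$\Psi\ge\alpha\big(\langle bD,D\rangle-3\varepsilon\|D\|^2\big)-C_\varepsilon(\alpha+\alpha^2)\big(\|BD\|^2+\|E\|^2\big). \tag{7}$$

*Step 3: one scale.* Let $\hat X$ be the unitary Fourier transform of $X$, with frequencies $\omega\in(-\pi,\pi]^d$. Sum the terms of (7) that involve $D$ over $y$. By Parseval's identity, the coefficient of $|\hat X(\omega)|^2$ is the same expression with $D_t$ replaced by
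$$\delta_t=e^{\mathrm i\langle\omega,\lfloor2^av_t\rfloor\rangle}-1.$$
It vanishes at $\omega=0$, so assume $\omega\ne0$. Put $\rho_a=2^a|\omega|$.

If $\rho_a\le1$, then
$$\delta_t=\mathrm i2^a\langle\omega,v_t\rangle+O(\rho_a^2+|\omega|),\qquad|\delta_t|\le C\rho_a.$$
By Lemma 2(iv), $B$ annihilates the linear term, and the value of $\langle b\,\cdot,\cdot\rangle$ on that term is $\vartheta\rho_a^2$. Fixing $\varepsilon$ sufficiently small, we obtain
$$\|B\delta\|^2\le C(\rho_a^4+|\omega|^2),\qquad\langle b\delta,\delta\rangle-3\varepsilon\|\delta\|^2\ge c\rho_a^2-C(\rho_a^4+|\omega|^2).$$
If $\rho_a>1$, both left-hand sides are bounded in absolute value, since $|\delta_t|\le2$.

Multiply by $\mu_a|S|=|S|4^{A-a}$. In both cases, the coefficient of $|\hat X(\omega)|^2$ from scale $a$ is at least
$$|S|4^A|\omega|^2\Big[c\,\alpha_a1_{\{\rho_a\le1\}}-C(\alpha_a+\alpha_a^2)\big(\min\{\rho_a^2,\rho_a^{-2}\}+4^{-a}\big)\Big]. \tag{8}$$

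*Step 4: all scales.* The edges that do not meet a hub contribute at least
$$\sum_{\text{ports, leaves}}\tilde x_i^2+M\sum_{z\sim z'}(X(z)-X(z'))^2.$$
The last term is at least $c|S|4^A\sum_\omega|\omega|^2|\hat X(\omega)|^2$.

The terms involving $E$ in (6) and (7) cost at most
$$C\max_a\big\{(\alpha_a+\alpha_a^2)2^{-a}\big\}\sum_{\text{ports}}\tilde x_i^2,$$
which is at most $\frac12\sum_{\text{ports}}\tilde x_i^2$ when $\eta$ is small.

For $\omega\ne0$, let $a_*$ be the number of scales with $\rho_a\le1$. Then $\min\{\rho_a^2,\rho_a^{-2}\}\le4^{1-|a-a_*|}$. Sum (8) over $a$ and add the contribution of the edges between ports. The coefficient of $|\hat X(\omega)|^2$ is at least
$$|S|4^A|\omega|^2\big[c+c\eta a_*^2-C\eta(a_*+1)-C\eta^2(a_*+1)^2\big]. \tag{9}$$
For small $\eta$, the two negative terms together are at most $\frac12c\eta a_*^2+C'\eta$. Now fix $\eta$ sufficiently small. Then (9) is at least $cM|\omega|^2(1+a_*^2)$, with a new constant $c$.

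If $a_*=A$, use $|\omega|\ge2\pi/N$. If $a_*<A$, use $|\omega|^2>4^{-A}\ge A^2/N^2$. Writing $\bar X$ for the mean of $X$, we conclude that
$$L(x)\ge\tfrac12\sum_i\tilde x_i^2+c\,\frac{A^2}{N^2}\,M\sum_z(X(z)-\bar X)^2. \tag{10}$$

*Step 5: the variance.* For the ports,
$$\sum_{\text{ports}}(x_i-\bar X)^2=\sum_{\text{ports}}\tilde x_i^2+M\sum_z(X(z)-\bar X)^2.$$
Since $\|P\|_2\le1$, $\mu_a\le\nu_a$, and each port has boundedly many leaves,
$$\sum_{\text{hubs, leaves}}(x_i-\bar X)^2\le2\sum_{\text{hubs, leaves}}\tilde x_i^2+C\sum_{\text{ports}}(x_i-\bar X)^2.$$
Thus (10) gives $L(x)\ge c(A^2/N^2)\sum_i(x_i-\bar X)^2$. For $x\perp\mathbf 1$, the last sum is at least $\sum_ix_i^2$. □

### 3.5. Choice of parameters

**Proof of Theorem 1(a).** Choose $k$ with $\beta-1<k/(k+1)$. This fixes $d$. Then choose a positive integer $\ell$ with
$$2+(\beta-1)\big(d+1+\ell(k+1)\big)<\ell k, \tag{11}$$
and set $q=2^{\ell A}$.

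By (4), the sizes of the networks without leaves grow by a bounded factor when $A$ increases by one. Every large $n$ can therefore be reached with boundedly many leaves per port, and $A\asymp\log n$. Equations (4) and (11) give
$$4^Aq^{-k}n^{(\beta-1)/2}\le C. \tag{12}$$
If $H$ has at most $n^\beta$ edges, then (2), (12) and Lemma 3 give $\lambda(H)\le CA/N^2$. Lemma 4 gives $\lambda(G)\ge cA^2/N^2$. In particular, $G$ is connected, and $\lambda(H)\le C\lambda(G)/\log n$. □

## 4. A design method based on the $\ell_1$ norm

### 4.1. Semidefinite program and rounding

For any connected graph $G$ and $K\ge1$, consider the semidefinite program
$$\begin{array}{ll}\text{maximize}&\lambda\\ \text{subject to}&\lambda(I-\mathbf 1\mathbf 1^T/n)\preceq L\preceq I,\\ &\sum_j|w_{ij}|\le K,\quad i=1,\ldots,n,\end{array} \tag{13}$$
with variables $\lambda$ and $w$. Its value $\lambda_K$ is positive, as the constant weights $1/n$ show.

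**Lemma 5.** *Let $\varepsilon\in(0,1]$. From a solution of (13), one can compute in polynomial time a spanning subgraph $H$ with $O(nK^2/\varepsilon^2)$ edges and $\lambda(H)\ge\lambda_K/(1+\varepsilon)$.*

**Proof.** We use the theorem of [3]: for a Laplacian $L_0$ with nonnegative weights and $\delta\in(0,1)$, one can compute in polynomial time a reweighted subgraph with $O(n/\delta^2)$ edges whose Laplacian satisfies $(1-\delta)L_0\preceq\tilde L_0\preceq(1+\delta)L_0$.

Split the weights by sign, so that $L=L_+-L_-$ and $L_++L_-\preceq2KI$. Apply the theorem to both parts with $\delta=\varepsilon/(8K)$, and put
$$\tilde L=\frac{\tilde L_+}{1-\delta}-\frac{\tilde L_-}{1+\delta}.$$
Then $L\preceq\tilde L\preceq L+4\delta(L_++L_-)\preceq(1+\varepsilon)I$. Divide by $1+\varepsilon$. □

It remains to compare $\lambda_K$ with $\lambda(G)$ when $K$ is a small power of $n$.

### 4.2. An inequality for embeddings

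As in fastest mixing problems [9,16], the dual variables of (13) describe embeddings of the graph. Here there are two embeddings, with nearly equal edge lengths. The next lemma uses this to control Laplacians of any $\ell_1$ norm. Its proof combines dilations of a positive kernel to reproduce a Taylor polynomial, a device familiar from Pisier's bound on the Rademacher projection [12].

**Lemma 6.** *Let $L$ be admissible on $G$ and let $k\ge1$ be an integer. Let $f_i,z_i$ be Euclidean vectors and let $p_i>0$ satisfy $|z_i|^2\le p_i$. Put*
$$r_{ij}=|f_i-f_j|^2,\qquad\rho_{ij}=|z_i-z_j|^2,\qquad p=\sum_ip_i.$$
*Suppose that $|r_{ij}-\rho_{ij}|\le n^{-1/(2k)}(p_i+p_j)$ on every edge. If at most $J$ of the classes $V_b=\{i:2^{b-1}<p_i\le2^b\}$, $b\in\mathbf Z$, are nonempty, then*
$$L(f)\le C_kJp.$$

**Proof.** The Gaussian kernel is positive semidefinite. Hence for each $s\ge0$ there is a map $\Phi_s$ into the unit sphere of a Hilbert space with
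$$\langle\Phi_s(x),\Phi_s(y)\rangle=e^{-s|x-y|^2}.$$
For $b\in\mathbf Z$ and $0\le s\le2^{-b}$, define
$$U^{b,s}_i=1_{\{p_i\le2^b\}}\Phi_s(f_i),\qquad\mathcal E=p+\sup_{b,s}\,2^bL(U^{b,s}).$$
For sufficiently negative $b$, the map $U^{b,s}$ is zero. For $2^b\ge\max_ip_i$,
$$L(U^{b,s})=\sum_{i,j}L_{ij}(e^{-sr_{ij}}-1).$$
Thus $\mathcal E$ is finite. Taking $s=2^{-b}\to0$ shows that $2L(f)\le\mathcal E$. We will bound $\mathcal E$ in terms of its square root.

*Step 1: one class.* Let $b'\in\{b-1,b\}$, $0\le s\le2^{-b}$ and $|\tau|\le2^{-b}$. We claim that
$$\Big|\sum_{i\in V_b}\ \sum_{j:\,p_j\le2^{b'}}L_{ij}\,e^{-sr_{ij}+\tau\rho_{ij}}\Big|\le C\sqrt{2^{-b}|V_b|\,\mathcal E}. \tag{14}$$

For nodes with $p_j\le2^b$, put
$$\zeta_j=e^{\tau|z_j|^2}\bigoplus_{l\ge0}\sqrt{\frac{(2|\tau|)^l}{l!}}\;z_j^{\otimes l}.$$
Obtain $\zeta'_j$ by negating the components with odd $l$ if $\tau>0$, and set $\zeta_j'=\zeta_j$ otherwise. Then $\langle\zeta_i',\zeta_j\rangle=e^{\tau\rho_{ij}}$. Let $\mathbf e$ be the unit vector in component $l=0$. Since $|\tau||z_j|^2\le1$,
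$$|\zeta_j'|\le C,\qquad|\zeta_j-\mathbf e|^2\le C2^{-b}p_j.$$

The sum in (14) equals $L(g,U^{b',s}\otimes\zeta)$, where $g_i=1_{\{i\in V_b\}}\Phi_s(f_i)\otimes\zeta_i'$. We have $L(g)\le C|V_b|$. By the triangle inequality,
$$\sqrt{L(U^{b',s}\otimes\zeta)}\le\sqrt{L(U^{b',s})}+C\sqrt{2^{-b}p}\le C\sqrt{2^{-b}\mathcal E}.$$
The Cauchy–Schwarz inequality proves (14).

*Step 2: splitting the energy.* Fix $b_0$ and $0\le s\le2^{-b_0}$. Put $\theta_{ij}=r_{ij}-\rho_{ij}$. With sums restricted to $p_i,p_j\le2^{b_0}$,
$$L(U^{b_0,s})=\sum L_{ij}e^{-s\rho_{ij}}+\sum L_{ij}e^{-s\rho_{ij}}\big(e^{-s\theta_{ij}}-1\big). \tag{15}$$
The first sum is the energy of the map $i\mapsto1_{\{p_i\le2^{b_0}\}}\Phi_s(z_i)$. At each node, its squared distance from the constant $\Phi_s(0)$ is at most $2^{1-b_0}p_i$. So the first sum is at most $2^{1-b_0}p$.

*Step 3: the second sum.* Group the pairs $(i,j)$ by the index $b\le b_0$ for which $2^{b-1}<\max\{p_i,p_j\}\le2^b$. Fix $b$ and put $v=s2^b\in[0,1]$.

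The Vandermonde system
$$\sum_{l=0}^{k-1}c_l=0,\qquad\sum_{l=0}^{k-1}c_l(l/k)^m=v^m,\quad1\le m<k,$$
has a solution with $|c_l|\le C_kv$. Taylor's theorem gives
$$e^{-vx}-1=\sum_{l=0}^{k-1}c_le^{-lx/k}+R(x),\qquad|R(x)|\le C_kv|x|^k\quad(|x|\le2).$$
Apply this with $x=2^{-b}\theta_{ij}$. Whenever $L_{ij}\ne0$, we have $|x|\le2n^{-1/(2k)}$. Since $\sum_j|L_{ij}|\le\sqrt n$, the remainder contributes at most $C_kv|V_b|$ to this group.

The term with index $l$ has kernel
$$c_l\exp\!\big(-2^{-b}(l/k)\,r_{ij}+2^{-b}(l/k-v)\,\rho_{ij}\big).$$
The group is the disjoint union of the pairs with $i\in V_b$, $p_j\le2^b$ and the pairs with $j\in V_b$, $p_i\le2^{b-1}$. By symmetry, (14) applies to both. Write $\pi_b=\sum_{i\in V_b}p_i\ge2^{b-1}|V_b|$. The whole group then contributes at most
$$C_kv\Big(|V_b|+\sqrt{2^{-b}|V_b|\mathcal E}\Big)\le C_ks\big(\pi_b+\sqrt{\pi_b\mathcal E}\big).$$

Now $\sum_b\sqrt{\pi_b}\le\sqrt{Jp}$. Multiplying (15) by $2^{b_0}$ and taking the supremum gives
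$$\mathcal E\le C_k\big(p+\sqrt{Jp\,\mathcal E}\big).$$
Hence $\mathcal E\le C_kJp$, with a new constant $C_k$. □

### 4.3. The dual problem

**Proof of Theorem 1(b).** Choose $k$ with $1+1/k<\beta$, and set $K=n^{1/(2k)}$.

We have $\lambda_2(L)=\min_Y\operatorname{tr}(LY)$, where $Y\succeq0$, $Y\mathbf 1=0$ and $\operatorname{tr}Y=1$. By the minimax theorem, this minimum can be exchanged with the maximum over the compact convex set of weights satisfying $L\preceq I$ and $\sum_j|w_{ij}|\le K$. These constraints hold strictly at $w=0$, so Lagrange duality applies to the inner maximum.

We obtain such a matrix $Y$, a matrix $Z\succeq0$, and numbers $g_i\ge0$, with
$$\operatorname{tr}Z+K\sum_ig_i=\lambda_K,\qquad\big|(e_i-e_j)^T(Y-Z)(e_i-e_j)\big|\le g_i+g_j\ \text{ on every edge}. \tag{16}$$
Write $Y$ and $Z$ as Gram matrices of vectors $f_i$ and $z_i$. Put
$$p_i=|z_i|^2+Kg_i+\lambda_K/n.$$
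Then $p=2\lambda_K$, and the hypotheses of Lemma 6 hold with $J\le\log_2n+3$. For an optimal admissible $L$,
$$\lambda(G)\le\operatorname{tr}(LY)=L(f)\le C_k\lambda_K\log n.$$
Lemma 5 with $\varepsilon=1$ gives a subgraph with $O(n^{1+1/k})$ edges and $\lambda(H)\ge\lambda_K/2$. For large $n$, it has at most $n^\beta$ edges. □

## 5. Extensions

### 5.1. Vertex-transitive networks

Suppose $G$ is vertex-transitive. Averaging $Y$, $Z$ and $g$ over its automorphisms preserves (16) and makes all the $p_i$ equal. Lemma 6 then applies with $J=1$. Hence for each fixed $k$ there is a subgraph with $O(n^{1+1/k})$ edges and
$$\gamma(H)\ge c_k\gamma(G).$$
So the logarithmic loss in Theorem 1(a) cannot occur on these networks.

### 5.2. Random link activation

One might instead draw a new sparse matrix $W$ from a fixed distribution at each step. Suppose that each realization respects $G$, preserves sums and constants, and has $\|W\|_2\le1$. Suppose also that the expected number of edges used is at most $n^\beta$.

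The matrix $L=\mathbf E\,(2I-W-W^T)/4$ is admissible. By (2) and Jensen's inequality, its weights satisfy $\|w\|_1\le n^{(1+\beta)/2}$. On the networks of Section 3, Lemmas 3 and 4 and (12) therefore give a unit vector $x\perp\mathbf 1$ with
$$\mathbf E\|Wx\|_2\ge1-2x^TLx\ge1-C\gamma(G)/\log n.$$
These randomized iterations suffer the same loss in the per-step gap.

### 5.3. Guarantees for a given network

If $G$ has a spanning subgraph $H_0$ of maximum degree $D\ge1$, every admissible Laplacian on $H_0$ satisfies $\sum_j|w_{ij}|\le\sqrt D$. Solving (13) with $K=\sqrt D$ and applying Lemma 5 and (1) gives a subgraph with $O(nD/\varepsilon^2)$ edges and gap at least $\gamma(H_0)/(1+\varepsilon)$. The method does not need to know $H_0$.

With additive slack in the convergence factor, we can also compete with designs whose degrees are unrestricted. Put $K_i=\sum_j|w_{ij}|$ and consider the convex problem
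$$\begin{array}{ll}\text{minimize}&\sum_iK_i^2\\ \text{subject to}&\|I-L-\mathbf 1\mathbf 1^T/n\|_2\le r.\end{array} \tag{17}$$
We round its solution by sampling, as in [5,13].

**Theorem 7.** *Let $r^*(G)\le r<1$, and let $m^*$ be the least number of edges in a spanning subgraph $H$ with $r^*(H)\le r$. For $\delta\in(0,1)$, independent sampling from a solution of (17) gives, with probability at least $1/2$, symmetric weights with $O(m^*\delta^{-2}\log n)$ edges and convergence factor at most $r+\delta$.*

**Proof.** Every feasible $W=I-L$ has $\|W\|_2=1$, so $K_i^2$ is at most the number of edges used at $i$. Hence the solution of (17) satisfies $\sum_iK_i^2\le2m^*$.

Set $\Gamma=10\delta^{-2}\log(8n)$. Keep each edge independently with probability
$$\pi_{ij}=\min\{1,\ \Gamma|w_{ij}|(1+K_i+K_j)\},$$
and give it weight $w_{ij}/\pi_{ij}$ if it is kept. The expected number of edges is at most $\Gamma\sum_i(K_i/2+K_i^2)$. This is $O(\Gamma m^*)$, since $m^*\ge n-1$.

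The change in $L$ is a sum of independent symmetric matrices with mean zero, each of norm at most $R=2/\Gamma$. The sum of their second moments is at most $2/\Gamma$ times the Laplacian with weights $|w_{ij}|/(1+K_i+K_j)$. Its norm is therefore at most $v=4/\Gamma$. The matrix Bernstein inequality [17] bounds the probability that the change has norm greater than $\delta$ by
$$2n\exp\!\Big(-\frac{\delta^2}{2(v+R\delta/3)}\Big)\le\frac14 .$$
By Markov's inequality, the number of edges exceeds four times its mean with probability at most $1/4$. □
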